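\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\VaR}{\mathrm{VaR}}

\title{How smoothness limits the asymptotic independence\\ of stationary Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian random fields are the standard example of asymptotic independence in spatial extremes, but this classification only compares pairs of sites. We study the largest $k$ for which a field is $k$-wise asymptotically independent in the sense of Das and Fasen-Hartmann. Consider all stationary Gaussian fields on $\R^m$ whose correlation function satisfies $0<1-\rho(h)=O(|h|^\alpha)$ for $h\ne0$, where $0<\alpha\le1$. We determine the largest possible $k$ up to absolute constants. It is infinite for $m=1$, of order $\alpha^{-1}\log(2/\alpha)$ for $m=2$, and of order $\alpha^{-1}$ for $m\ge3$. For $m\ge2$, every such field has a set of at most this many sites whose joint exceedance of a high threshold forces an exceedance at a further site, with probability tending to one. Neither isotropy nor regular variation is assumed. The upper bounds rest on a Fredholm determinant which turns a continuous distribution of sites into a small finite configuration. We close with consequences for conditional risk measures and for Gaussian mixture models.
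\end{abstract}

\section{Introduction}

Models for spatial extremes are usually sorted by what happens at two sites. A random field $X$ with identically distributed marginals is called \emph{asymptotically independent} if, for all sites $x\ne s$,
\begin{equation}\label{eq:pair}
\P(X(x)>t\mid X(s)>t)\to0
\end{equation}
as $t$ tends to the upper end point. By Sibuya \cite{Sib}, a Gaussian field satisfies \eqref{eq:pair} as soon as no two sites have correlation one. Gaussian fields have therefore become the reference model for this regime; see \cite{LT,WT,DHT}.

Das and Fasen-Hartmann \cite{DF} showed that pairs do not tell the whole story. They call a random vector \emph{$k$-wise asymptotically independent} if \eqref{eq:pair} survives conditioning on up to $k-1$ simultaneous exceedances, and \emph{mutually asymptotically independent} if this holds for every $k$. They characterize these properties for Gaussian copulas. For each $k$ they also construct a correlation matrix which is $k$-wise but not $(k+1)$-wise asymptotically independent, and they show that worst-case measures of risk contagion change abruptly at this $k$.

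This raises the question of what $k$ is for the Gaussian models used in space and time. The criterion of \cite{DF} asks for $\Sigma_S^{-1}\one>0$ on every set $S$ of at most $k$ sites, so for a field it involves a continuum of matrices. The inequality itself goes back to Savage \cite{Sav}, and Gaussian tails for a fixed set of sites are well understood \cite{HH}. For fields, the closest work is that of Adler, Moldavskaya and Samorodnitsky \cite{AMS}, who express exceedance probabilities along a path through capacities. To our knowledge, it has not been determined how many sites are needed before asymptotic independence breaks down.

We call the largest admissible $k$ the \emph{order} of the field, and obtain three results.
\begin{enumerate}[(i)]
\item An upper bound on the order of a general Gaussian field in terms of a single test measure (Theorem~\ref{thm:det}).
\item An upper bound for stationary fields in terms of the spectral measure (Theorem~\ref{thm:spec}). In particular, no stationary Gaussian field on $\R^m$, $m\ge2$, with a continuous correlation function is mutually asymptotically independent.
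\item Our main result, Theorem~\ref{thm:main}. For $0<\alpha\le1$, let $K_m(\alpha)$ be the largest order of a stationary Gaussian field on $\R^m$ with $0<1-\rho(h)=O(|h|^\alpha)$ for $h\neq0$. Then, with absolute constants,
\[
K_1(\alpha)=\infty,\qquad K_2(\alpha)\asymp\frac1\alpha\log\frac2\alpha,\qquad K_m(\alpha)\asymp\frac1\alpha\quad(m\ge3).
\]
\end{enumerate}
Thus a stationary Gaussian model in two or more dimensions can have a high order only if it is very rough.

Section~\ref{sec:order} introduces the order and the configurations that limit it. Section~\ref{sec:det} contains result (i), and Section~\ref{sec:stat} contains (ii) and (iii). Section~\ref{sec:risk} turns to risk measures and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\subsection*{Notations}
Unless stated otherwise, $X$ is a Gaussian field on a Borel set $T\subseteq\R^m$ with mean zero, variance one and measurable correlation function $\rho$. We put $\gamma=1-\rho$, and write $\rho(h)$ and $\gamma(h)$ in the stationary case. For finite $S\subseteq T$, the vector $X_S=(X(s))_{s\in S}$ has correlation matrix $\Sigma_S$. The vector of ones is $\one$, and vector inequalities hold componentwise. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $\|A\|$ is the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

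\section{The order of asymptotic independence}\label{sec:order}

\begin{definition}[Order]
Let $Z$ be a random field with continuous marginal distribution functions $F_s$. Its \emph{order} $k(Z)$ is the supremum of all $k\ge1$ such that
\[
\lim_{u\uparrow1}\P\bigl(F_x(Z(x))>u\mid F_s(Z(s))>u\ \ \forall s\in S\bigr)=0
\]
whenever $1\le|S|<k$ and $x\notin S$. Here $0/0:=0$.
\end{definition}

So $k(Z)\ge k$ says that all finite-dimensional marginals are $k$-wise asymptotically independent, and $k(Z)=\infty$ is mutual asymptotic independence. The order depends only on the copulas of $Z$.

For a Gaussian field with all $\Sigma_S$ positive definite, \cite[Theorem 3.9]{DF} gives
\begin{equation}\label{eq:DF}
k(X)\ge k\iff \Sigma_S^{-1}\one>0\ \text{ whenever }1\le|S|\le k.
\end{equation}
If $\Sigma_S$ is invertible, set
\[
\theta(S,x)=\sum_{s\in S}\rho(x,s)\,(\Sigma_S^{-1}\one)_s=\E[X(x)\mid X_S=\one].
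\]
If $x\notin S$ and $\Sigma_{S\cup\{x\}}$ is invertible, block inversion yields
\begin{equation}\label{eq:block}
(\Sigma_{S\cup\{x\}}^{-1}\one)_x=\frac{1-\theta(S,x)}{\Var(X(x)\mid X_S)}.
\end{equation}
Our upper bounds will produce the following strong form of failure.

\begin{definition}[Trigger]
A pair $(S,x)$ with $x\notin S$ is a \emph{trigger of size $|S|$} if $\Sigma_S$ is invertible, $\Sigma_S^{-1}\one>0$ and $\theta(S,x)>1$.
\end{definition}

\begin{proposition}\label{prop:trig}
Let $(S,x)$ be a trigger. Conditionally on $X_S>t\one$, the ratio $X(x)/t$ converges in probability to $\theta(S,x)$ as $t\to\infty$. Hence $\P(X(x)>t\mid X_S>t\one)\to1$ and $k(X)\le|S|$.
\end{proposition}

\subsection{Examples}

\begin{example}[Exponential correlation]\label{ex:exp}
Let $\rho(h)=e^{-|h|}$ on $\R^m$, $m\ge2$. Let $S$ be the vertices of an equilateral triangle with centre $x$ and circumradius $r$. Then $\theta(S,x)=3e^{-r}/(1+2e^{-\sqrt3r})$, which exceeds one for small $r$. So $k(X)\le3$, and Theorem~\ref{thm:low} below shows that $k(X)=3$.
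\end{example}

\begin{example}[Inverted Brown--Resnick field]\label{ex:BR}
Let $B$ be a fractional Brownian field. The associated inverted max-stable field \cite{WT} has survival copulas $\widehat C_S(u,\dots,u)=u^{\vartheta_S}$, where $\vartheta_S=\E\max_{s\in S}e^{B(s)-\Var B(s)/2}$. Each site is the unique maximizer with positive probability, so $\vartheta_S$ increases strictly with $S$. The order is therefore infinite in every dimension.
\end{example}

\section{A determinantal bound on the order}\label{sec:det}

Small triggers are hard to find directly unless the field has many symmetries. The next result replaces the search by the choice of one measure, which may have a density.

\begin{theorem}\label{thm:det}
Let $x\in T$ and $r>0$, and let $\mu$ be a nonzero finite measure on a Borel set $E\subseteq\{y:\gamma(x,y)\le r\}$. Suppose that
\[
W_\mu(y):=\int_E\bigl(\gamma(y,z)-\gamma(x,z)\bigr)\,\mu(dz)>0\qquad\text{for all }y\in E,
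\]
and that $1/W_\mu$ is $\mu$-integrable. Then $E\cup\{x\}$ contains a trigger of size at most
\[
17\,r\int_E\frac{d\mu}{W_\mu}.
\]
\end{theorem}

\begin{remark}
The hypothesis says that the potential of $\mu$ for the kernel $\rho$ is larger at $x$ than anywhere on $E$. This is a failure of Frostman's maximum principle \cite{Lan}. For finite $E$, the existence of some trigger follows from the sign-reversal criterion of Fiedler and Pt\'ak \cite{FP} for matrices with positive principal minors. The point of Theorem~\ref{thm:det} is the bound on its size. The proof was suggested by the averaging identities for determinantal sampling in \cite{MDK}.
\end{remark}

\begin{example}
Let $\rho(h)=e^{-|h|^\alpha}$ on $\R^3$, and let $\mu$ be the uniform distribution on the sphere of radius $t$ about $x$. On this sphere $W_\mu$ and $\gamma(x,\cdot)$ are constant. As $t\downarrow0$, their ratio tends to $2^{\alpha+1}/(\alpha+2)-1\ge\alpha(\log2-\frac12)$. Hence $k(X)\le89/\alpha$.
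\end{example}

\section{Stationary Gaussian fields}\label{sec:stat}

\subsection{A spectral bound}
Let $X$ be stationary on $\R^m$, with spectral measure $F$ and nugget $\tau\ge0$, so that
\[
\gamma(h)=\tau1_{\{h\ne0\}}+\int(1-\cos\xi^\top h)\,F(d\xi).
\]
For a positive definite matrix $A$, put $\Gamma(A)=\int\min(1,\xi^\top A\xi)\,F(d\xi)$. Up to constants, $\tau+\Gamma(A)$ bounds $\gamma$ on the ellipsoid $E_A=\{h:h^\top A^{-1}h\le1\}$. The next condition says that, in every direction, a fraction $\beta$ of this variability comes from waves at least as long as $E_A$.

\begin{theorem}\label{thm:spec}
Let $m\in\{2,3\}$. Suppose that for some $\beta\in(0,1]$ and some positive definite $A$ with $\Gamma(A)>0$,
\begin{equation}\label{eq:H}
\int_{\xi^\top A\xi\le1}\xi\xi^\top F(d\xi)\succeq\beta\,(\tau+\Gamma(A))\,A^{-1}.
\end{equation}
Then $X$ has a trigger of size at most $C\beta^{-1}\log(2/\beta)$ if $m=2$, and at most $C\beta^{-1}$ if $m=3$.
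\end{theorem}

\begin{corollary}\label{cor:fin}
Every stationary Gaussian field on $\R^m$, $m\ge2$, with a continuous correlation function has finite order.
\end{corollary}

\begin{remark}
The role of the dimension can be read off from Theorem~\ref{thm:det}. A positive definite bump $\mu$ has $W_\mu(z)\ge c\beta|z|^2$, and $|z|^{-2}$ is locally integrable exactly when $m\ge3$. In the plane the density of $\mu$ has to be brought down to zero at the origin without destroying the minimum of $W_\mu$ there. The main work is to show that $O(\log(2/\beta))$ scales always suffice for this.
\end{remark}

\subsection{The sharp trade-off with smoothness}
For $0<\alpha\le1$, let $\mathcal G_m(\alpha)$ be the class of stationary Gaussian fields on $\R^m$ such that, for some $L<\infty$,
\[
0<1-\rho(h)\le L|h|^\alpha\qquad\text{for all }h\ne0.
\]
The left inequality only excludes fields of order one. Put $K_m(\alpha)=\sup\{k(X):X\in\mathcal G_m(\alpha)\}$.

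\begin{lemma}\label{lem:hold}
Every $X\in\mathcal G_m(\alpha)$ satisfies \eqref{eq:H} with $\beta=\alpha/(8m)$, for some $A$ with $\Gamma(A)>0$.
\end{lemma}

The matching lower bounds come from the powered exponential model.

\begin{theorem}\label{thm:low}
Let $\rho(h)=e^{-|h|^\alpha}$ on $\R^m$, where $0<\alpha\le1$.
\begin{enumerate}[(a)]
\item If $m=1$, then $k(X)=\infty$.
\item For every $m$, we have $k(X)\ge\lfloor1/\alpha\rfloor+2$.
\item If $m=2$, then $k(X)\ge c\,\alpha^{-1}\log(2/\alpha)$.
\end{enumerate}
\end{theorem}

Part (a) reflects the classical maximum principle for convex kernels on the line. Combining the preceding results gives the main theorem.

\begin{theorem}[Largest order at a given smoothness]\label{thm:main}
For all $0<\alpha\le1$ we have $K_1(\alpha)=\infty$,
\[
\frac c\alpha\log\frac2\alpha\le K_2(\alpha)\le\frac C\alpha\log\frac2\alpha,
\qquad\text{and}\qquad
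\frac1\alpha\le K_m(\alpha)\le\frac C\alpha\quad(m\ge3).
\]
For $m\ge2$, every $X\in\mathcal G_m(\alpha)$ has a trigger whose size obeys the stated upper bound.
\end{theorem}

The constants do not depend on $L$ or $m$. The field may have different exponents in different directions, its anisotropy may change with the scale, and its spectral measure may be singular.

The upper bounds also hold for nonstationary fields with a local index, in the spirit of Berman \cite{Ber}.

\begin{corollary}\label{cor:loc}
Let $T\subseteq\R^m$ be open, $m\ge2$ and $0<\alpha\le1$. Suppose there are $s_0\in T$, an invertible matrix $M$ and numbers $g(\varepsilon)>0$ such that
\[
\lim_{\varepsilon\downarrow0}\frac{\gamma(s_0+\varepsilon Ms,\,s_0+\varepsilon Mt)}{g(\varepsilon)}=|s-t|^\alpha,\qquad s,t\in\R^m.
\]
Then every neighbourhood of $s_0$ contains a trigger of size at most $K_m(\alpha)$.
\end{corollary}

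\section{Implications for risk management}\label{sec:risk}

Let $Z$ be a field of losses with a common continuous marginal distribution, and let $\VaR_u$ be its $(1-u)$-quantile. Write $D_u=\{Z(s)>\VaR_u\ \forall s\in S\}$ for the stress event. Following \cite[Section 5]{DF}, consider
\[
\mathrm{CTP}_u=\P(Z(x)>\VaR_u\mid D_u),\qquad
\mathrm{CoVaR}_{v,u}=\inf\{z:\P(Z(x)>z\mid D_u)\le v\}.
\]
Over suitable classes of distributions, the worst cases found in \cite{DF} are $\mathrm{CTP}_u\to1$ and $\mathrm{CoVaR}_{v,u}/\VaR_u\to\infty$. Both occur inside every model covered by our upper bounds.

\begin{corollary}\label{cor:risk}
Let $X\in\mathcal G_m(\alpha)$, $m\ge2$, and let $(S,x)$ be a trigger from Theorem~\ref{thm:main}.
\begin{enumerate}[(a)]
\item If $Z$ has the copulas of $X$ and a common Pareto marginal, then for every $v\in(0,1)$,
\[
\lim_{u\downarrow0}\mathrm{CTP}_u=1,\qquad
\lim_{u\downarrow0}\frac{\log\mathrm{CoVaR}_{v,u}}{\log\VaR_u}=\theta(S,x)^2>1.
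\]
\item Let $Z(s)=g(\zeta,X(s))$, where $\zeta$ is independent of $X$ and $g$ is measurable and nondecreasing in its second argument. If the marginal of $Z$ is continuous, then $\inf_{0<u<1}\mathrm{CTP}_u>0$. In particular $k(Z)\le|S|$.
\end{enumerate}
\end{corollary}

Part (b) covers the Gaussian scale mixtures of \cite{HOT} and the model of \cite{HW} with a Gaussian component. No choice of the mixing law lifts their order above the bounds of Theorem~\ref{thm:main}. The field of Example~\ref{ex:BR} has infinite order. So the order separates two standard classes of models which both satisfy \eqref{eq:pair}.

\section{Conclusion}\label{sec:concl}

For stationary Gaussian fields in two or more dimensions, the H\"older exponent of the correlation function alone limits how many simultaneous extremes can occur without forcing another. We have found this limit up to absolute constants, and the plane differs from higher dimensions by a logarithmic factor. These are statements about the limit of high thresholds. When $\theta(S,x)$ is close to one, the limit may be approached slowly. We have not optimized the constants. We also do not know whether the H\"older exponent bounds the order of an arbitrary nonstationary field.

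\appendix

\section{Proofs of Sections \ref{sec:order} and \ref{sec:det}}

\begin{proof}[Proof of Proposition~\ref{prop:trig}]
Put $w=\Sigma_S^{-1}\one>0$. Given $X_S>t\one$, the vector $t(X_S-t\one)$ has a density on $(0,\infty)^S$ proportional to $\exp(-w^\top v-v^\top\Sigma_S^{-1}v/(2t^2))$. By dominated convergence it converges in law, so $X_S/t\to\one$ in conditional probability. Now $X(x)$ is the sum of the linear function $\E[X(x)\mid X_S]$ and a residual independent of $X_S$. Hence $X(x)/t\to\theta(S,x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $d\lambda=d\mu/W_\mu$ and $K(y,z)=\rho(y,z)-\rho(x,z)$. Then
\[
W_\mu(y)+\int_EK(y,z)W_\mu(z)\,\lambda(dz)=0,\qquad y\in E.
\]
For a bounded measurable kernel on a finite measure space, Fredholm's theorem \cite{Fre} states that such an equation has a nonzero solution only if the Fredholm determinant vanishes. Thus
\begin{equation}\label{eq:fred}
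1+\sum_{n\ge1}\frac1{n!}\int_{E^n}\det[K(y_i,y_j)]_{i,j\le n}\,\lambda(dy_1)\cdots\lambda(dy_n)=0.
\end{equation}

In the Hilbert space $L^2(\P)\oplus\R$, define
\[
u_y=\bigl(X(y)-X(x),\,-\gamma(x,y)/\sqrt r\bigr),\qquad v_z=\bigl(X(z)-X(x),\,\sqrt r\bigr).
\]
Then $K(y,z)=\langle u_y,v_z\rangle$, and both vectors have squared norm at most $3r$. By Gram's inequality, an $n\times n$ determinant in \eqref{eq:fred} has modulus at most $(3r)^n$.

Put $\Lambda=3r\lambda(E)$. For $n>2e\Lambda$, the $n$th term of the series has modulus at most $\Lambda^n/n!\le(e\Lambda/n)^n<2^{-n}$. These terms cannot cancel the leading $1$. So some determinant of size $n\le2e\Lambda\le17r\lambda(E)$ is negative.

Its points are distinct and form a set $S$, and its matrix is $\Sigma_S-\one\,(\rho(x,s))_{s\in S}^\top$. If $\Sigma_S\nu=0$, then $\nu^\top X_S=0$ almost surely, so this matrix also annihilates $\nu$. Therefore $\Sigma_S$ is invertible. The determinant equals $(1-\theta(S,x))\det\Sigma_S$, which gives $\theta(S,x)>1$.

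Among the pairs $(S',x')$ inside $S\cup\{x\}$ with $\Sigma_{S'}$ invertible and $\theta(S',x')>1$, choose one with $|S'|$ minimal. Then $x'\notin S'$ and $|S'|\ge2$. Minimality and \eqref{eq:block} give $\Sigma_{S'}^{-1}\one\ge0$. A site with weight zero could be deleted without changing $\theta(S',x')$. So all weights are positive, and $(S',x')$ is a trigger.
\end{proof}

\section{Proofs of Section \ref{sec:stat}}

\subsection{The spectral bound}

The bound in Theorem~\ref{thm:det} is unchanged if $r$ and $W_\mu$ are multiplied by the same constant. We therefore divide $\gamma$, $F$ and $\tau$ by the number $\tau+\Gamma(A)$ in \eqref{eq:H}. From now on, call a positive definite matrix $A$ \emph{admissible} if $\Gamma(A)\le1$. Any smaller positive definite matrix is then admissible too, and $\gamma\le3$ on $E_A$. We always take $x=0$ and identify measures with their densities.

Fix a smooth, radial, nonincreasing function $\chi\ge0$ supported in the unit ball, with $\chi(0)=1$ and a nonnegative Fourier transform $\varphi(|\xi|^2)$. The normalized self-convolution of a smooth radial nonincreasing bump will do. We have
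\[
c\,1_{\{u\le1\}}\le\varphi(u)\le C(1+u)^{-3},\qquad 1-\chi(z)\le C|z|^2.
\]
Put $\chi_A(z)=\chi(A^{-1/2}z)$, so that $B\preceq A$ implies $\chi_B\le\chi_A$. By Fubini's theorem,
\[
W_A(z):=W_{\chi_A}(z)=\sqrt{\det A}\int(1-\cos\xi^\top z)\,\varphi(\xi^\top A\xi)\,F(d\xi).
\]
Define
\[
D(A)=\int\xi\xi^\top\varphi(\xi^\top A\xi)\,F(d\xi),\qquad H(A)=\tfrac12\sqrt{\det A}\,D(A),\qquad s(A)=\tr(AD(A)).
\]
Then $s(A)\le C\Gamma(A)$. Elementary bounds on the cosine give
\begin{align}
&W_A(z)\ge c\sqrt{\det A}\int_{\xi^\top A\xi\le1}(\xi^\top z)^2F(d\xi)\qquad(z\in E_A),\label{eq:W1}\\
&0\le z^\top H(A)z-W_A(z)\le|z|^4\sqrt{\det A}\int|\xi|^4\varphi(\xi^\top A\xi)\,F(d\xi),\label{eq:W2}\\
&0\le W_A(z)\le C\sqrt{\det A}\;\gamma(z).\label{eq:W3}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:spec} for $m=3$]
Choose coordinates in which the matrix in \eqref{eq:H} is $I$. By \eqref{eq:W1}, $W_I(z)\ge c\beta|z|^2$ on the unit ball. Hence $\int\chi/W_I\le C/\beta$, and Theorem~\ref{thm:det} applies on the punctured ball.
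\end{proof}

For the rest of this subsection, $m=2$. A change of coordinates $z=Mz'$ replaces $H(A)$ by $M^\top H(A)M/|\det M|$. So the quantities
\[
R(A)=\sqrt{\det H(A)},\qquad R_*=\sup\{R(A):A\text{ admissible}\}
\]
do not depend on the coordinates, and dilations leave $H$ itself unchanged. We have $R(A)\le s(A)/4$, so $R_*\le C$. Condition \eqref{eq:H} gives $R_*\ge c\beta$. Put $b=\min(c\beta,b_0)$, where $b_0$ is a small absolute constant. Then $R_*\ge b$.

Call a continuous function $\mu\ge0$ a \emph{witness} if, in some linear coordinates, there is an admissible $A\preceq I$ such that $\mu$ vanishes outside $E_A$ and
\[
W_\mu(z)>0,\qquad\frac{\mu(z)}{W_\mu(z)}\le\frac{C_1}{R_*}\min(|z|^{-2},b^{-C_1})\qquad\text{for }z\in E_A\setminus\{0\}.
\]
Here $C_1$ is a large absolute constant. A witness satisfies $\int\mu/W_\mu\le\pi C_1b^{-1}(1+C_1\log(1/b))$, so Theorem~\ref{thm:det} gives the required trigger.

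\emph{We assume that there is no witness and derive a contradiction.} The idea is that $H$ must then stay of size $R_*$ over $b^{-2}$ successive scales, which needs more spectral mass than is available. Absolute constants $\sigma,\varepsilon,q,N,C_1,b_0$ will be fixed in this order. In particular, $C_1$ is large and $b_0$ is small in terms of the earlier ones.

\begin{lemma}\label{lem:bal}
For $\ell>0$ and $0<\varepsilon\le1/4$, there is a matrix $B\succeq\varepsilon\ell^2I$ with $\tr B=\ell^2$ such that either $H(B)$ is a multiple of $I$, or $\|H(B)\|\le\sqrt\varepsilon\,s(B)$.
\end{lemma}

\begin{proof}
The matrices in question form a disc centred at $\ell^2I/2$. On this disc, maximize $\int\Phi(\xi^\top B\xi)F(d\xi)$, where $\Phi(u)=\int_0^u\varphi$. The gradient of this function is $D(B)$. If the trace-free part of $D(B)$ vanishes at the maximizer, we are done.

Otherwise $B$ lies on the boundary, and that part is a positive multiple of the trace-free part of $B$. After a rotation, $B=\ell^2\operatorname{diag}(1-\varepsilon,\varepsilon)$ and $D(B)=\operatorname{diag}(d_1,d_2)$ with $d_1\ge d_2\ge0$. Then $\|H(B)\|\le\frac12\sqrt\varepsilon\,\ell^2d_1\le\sqrt\varepsilon\,s(B)$.
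\end{proof}

\begin{lemma}\label{lem:conf}
Let $A$ be admissible with $\tr A=1$ and $H(A)=RI$, where $R\ge\sigma R_*$. Then there is a matrix $A_1$ with $b^3I\preceq A_1\preceq A$ and
\[
W_{A_1}(z)\ge aR_*|z|^2\qquad(z\in E_{A_1}).
\]
Here $a=a(\sigma)=c_0\sigma^3$, and $c_0\in(0,1]$ does not depend on $\sigma$.
\end{lemma}

\begin{proof}
Put $M_i=\sqrt{\det A}\int_{\xi^\top A\xi\le2^i}\xi\xi^\top F(d\xi)$. Let $j\ge0$ be the least integer with
\[
\sqrt{\det A}\int_{\xi^\top A\xi>2^j}|\xi|^2\varphi(\xi^\top A\xi)\,F(d\xi)\le R.
\]
Since $\sqrt{\det A}\,D(A)=2RI$, we get $M_i\succeq cRI$ for $i\ge j$. Also $R_*\ge R(2^{-i}A)\ge c2^{-i}\sqrt{\det M_i}$. Hence $\tr M_i\le C4^iR_*^2/R$ for $i\ge j$. If $j\ge1$, minimality gives
\[
R<C\sum_{i\ge j}8^{-i}\tr M_i\le C2^{-j}R_*^2/R.
\]
So in all cases $2^j\le C\sigma^{-2}$. Take $A_1=2^{-j}A$. The bound on $W_{A_1}$ follows from \eqref{eq:W1}.

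Finally, $R=\tr(AH(A))=\frac12\sqrt{\det A}\,s(A)\le C\sqrt{\det A}$. As $\tr A=1$, this gives $A\succeq cR^2I$. Thus $A_1\succeq c\sigma^4b^2I\succeq b^3I$.
\end{proof}

\begin{lemma}\label{lem:two}
In the setting of Lemma~\ref{lem:conf}, let $N\ge3$. Every $B$ with $b^NI\preceq B\preceq b^3I$ is admissible and satisfies
\[
\frac a2R_*\le\|H(B)\|\le\frac{64}aR_*.
\]
\end{lemma}

\begin{proof}
We have $B\preceq A_1$, so $B$ is admissible. Suppose the lower bound fails, and let $\mu=\chi_{A_1}-\chi_B$. By \eqref{eq:W2}, $W_\mu(z)\ge\frac a2R_*|z|^2$ on $E_{A_1}$. Also $0\le\mu(z)\le C\min(1,b^{-N}|z|^2)$. So $\mu$ is a witness, which is excluded.

For the upper bound, put $Q=aR_*I+H(B)$ and $\delta=b^{N+1}$. The right side of \eqref{eq:W2} for $B$ is at most $Cb^{-2N}|z|^4$. Therefore
\begin{equation}\label{eq:Q}
W_{A_1}(z)+W_B(z)\ge\tfrac12z^\top Qz\qquad(|z|\le\delta).
\end{equation}
Since $\|H(B)\|\le Cb^{-N}$, the condition number of $Q$ is at most $b^{-2N}$. Pass by a map of determinant one to coordinates in which $Q$ becomes $\sqrt{\det Q}\,I$. There, apply Lemma~\ref{lem:bal} with $b^{3N+4}$ and $b^3$ in place of $\ell^2$ and $\varepsilon$. In the original coordinates, the resulting matrix $B'$ satisfies
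\[
b^{4N+7}I\preceq B'\preceq b^2\delta^2I\preceq B.
\]
In the new coordinates, $\|H(B')\|\le\max(R(B'),Cb^{3/2})\le R_*$. In the original ones this reads $H(B')\preceq R_*Q/\sqrt{\det Q}$.

Suppose that $\sqrt{\det Q}\ge8R_*$, and let $\mu=\chi_{A_1}+\chi_B-2\chi_{B'}\ge0$. For $|z|\le\delta$, \eqref{eq:W2} and \eqref{eq:Q} give $W_\mu(z)\ge\frac14z^\top Qz$. For $z\in E_{A_1}$ with $|z|>\delta$, \eqref{eq:W3} gives $2W_{B'}(z)\le Cb^2\delta^2\le\frac a2R_*|z|^2$. Hence $W_\mu(z)\ge\frac a4R_*|z|^2$ on $E_{A_1}$. Since $\mu(z)\le C\min(1,b^{-4N-7}|z|^2)$, this is again a witness. So $aR_*\|H(B)\|\le\det Q\le64R_*^2$.
\end{proof}

Iterating Lemma~\ref{lem:two} would lose a constant factor at each step. We now find an average over scales that loses almost nothing.

Fix coordinates in which some admissible $A_0$ has $\tr A_0=1$ and $H(A_0)=RI$ with $R\ge R_*/2$. Set $\sigma=a(1/2)/4$ and $a=a(\sigma)$. Let $\varepsilon\in(0,\frac14]$ and $q\in[\frac34,1)$ be the constants chosen in the next proof. For $i\ge0$, put $\ell_i=\varepsilon^{i/2}$, and let $B_i$ be given by Lemma~\ref{lem:bal} with $\ell=\ell_i$. Note that $B_{i+1}\preceq B_i$. Write $\chi_i=\chi_{B_i}$, $W_i=W_{B_i}$ and $R_i=\|H(B_i)\|$. Finally, for $i\in\mathbb Z$ and $j\ge J$, define
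\[
J=\Bigl\lceil\frac{3\log b}{\log q}\Bigr\rceil,\qquad p_i=q^{\min(|i|,J)},\qquad
\bar R_j=\frac{\sum_i(p_{i-j}-q^J)R_i}{\sum_i(p_i-q^J)}.
\]
Thus $b^4\le q^J\le b^3$, and $\bar R_j$ is an average of the $R_i$ with $|i-j|<J$.

Call $n\ge0$ an \emph{anchor} if some admissible $A$ has $\tr A=\ell_n^2$ and $H(A)=RI$ with $R\ge\sigma R_*$. In particular, $0$ is an anchor.

\begin{lemma}\label{lem:mono}
Let $n$ be an anchor.
\begin{enumerate}[(a)]
\item For $n+J\le i\le n+7J$, the matrix $B_i$ is admissible and $H(B_i)=R_iI$.
\item For $n+2J\le j\le n+6J$, we have $\bar R_{j+1}\ge\bar R_j-128\,b^3R_*/a$.
\end{enumerate}
\end{lemma}

\begin{proof}
After a dilation, the anchor is $0$. Let $A_1$ be given by Lemma~\ref{lem:conf}. Since $\varepsilon\le q^2$, we can choose $N=N(\varepsilon,q)$ with
\[
b^{N-4}\le\ell_i^2\le b^6\qquad(J\le i\le7J).
\]
For these $i$, Lemma~\ref{lem:two} shows that $B_i$ is admissible and $aR_*/2\le R_i\le64R_*/a$.

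\emph{Step 1: spectral mass.} Let $v(t)=\int_{|\xi|\le t}|\xi|^2F(d\xi)$. Lemma~\ref{lem:two}, applied to $t^{-2}I$, gives $v(t)\le CR_*t^2$ when $b^N\le t^{-2}\le b^3$. For larger $t$, admissibility gives $v(t)\le t^2$. Let $b^{N-4}\le\ell^2\le b^3$. As $R_*\ge b$, the two bounds imply $v(t)\le CR_*t^2(t\ell)^{1/2}$ for all $t\ge1/\ell$. Summing over dyadic shells, we obtain
\begin{equation}\label{eq:mass}
\int\min\bigl(|\ell\xi|^2,\,1,\,|\ell'\xi|^{-2}\bigr)\,F(d\xi)\le CR_*(\ell/\ell')^{1/2},\qquad0<\ell'\le\ell.
\end{equation}
This constant does not depend on $\varepsilon$, $q$ or $N$.

With $\ell=\ell_i$ and $\ell'=\sqrt\varepsilon\,\ell_i$, \eqref{eq:mass} gives $s(B_i)\le CR_*\varepsilon^{-1/4}$. Fix $\varepsilon$ so that $C\varepsilon^{1/4}<a/2$. The second alternative of Lemma~\ref{lem:bal} is then impossible, which proves (a). Below, $C$ may depend on $\varepsilon$, but not on $q$ or $N$.

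\emph{Step 2: a single bump.} Let $z\in E_{A_1}\setminus\{0\}$, and now let $n\ge0$ be the index with $\ell_{n+1}<|z|\le\ell_n$. We claim that for $J\le i\le7J$,
\begin{equation}\label{eq:bump}
\Bigl|\frac{W_i(z)}{|z|^2}-R_i1_{\{i\le n\}}\Bigr|\le CR_*2^{-|i-n|},\qquad
|\chi_i(z)-1_{\{i\le n\}}|\le C2^{-|i-n|}.
\end{equation}
The second bound holds because $1-\chi_i(z)\le C|z|^2/\ell_i^2$, while $\chi_i(z)=0$ for $i>n$.

For the first bound, let $i\le n$. By \eqref{eq:W2}, and \eqref{eq:mass} with $\ell=\ell'=\ell_i$, the left side is at most $CR_*|z|^2/\ell_i^2$, as required.

Now let $i>n$. It suffices to show that $W_i(z)\le CR_*\ell_i|z|$. If $|z|\le\ell_i/b$, then \eqref{eq:mass} with $\ell=|z|$ and $\ell'=\ell_i$ gives $W_i(z)\le CR_*\ell_i^2(|z|/\ell_i)^{1/2}$. If $|z|>\ell_i/b$, then \eqref{eq:W3} gives $W_i(z)\le C\ell_i^2\le Cb\,\ell_i|z|$. This proves \eqref{eq:bump}.

\emph{Step 3: a combination of bumps.} Fix $2J\le j\le6J$. Put $d_i=p_{i-j}-p_{i-j-1}$ and $\Delta=\sum_id_iR_i$. The $d_i$ vanish outside $j-J<i\le j+J$. They are nonnegative for $i\le j$ and nonpositive for $i>j$. Moreover,
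\[
\Delta=(\bar R_j-\bar R_{j+1})\sum_i(p_i-q^J),
\]
and the last sum is at least $1/2$. So if (b) fails, then $\Delta\ge64q^JR_*/a$. We show that in this case
\[
\mu=\sum_id_i\chi_i+q^J(\chi_{A_1}-\chi_{j+J})
=\sum_i(p_{i-j}-q^J)(\chi_i-\chi_{i+1})+q^J(\chi_{A_1}-\chi_{j+J})
\]
is a witness. The second expression shows that $0\le\mu\le1-\chi_{j+J}$.

Keep $z$ and $n$ as in Step 2, and write $p=p_{n-j}$. We have $|d_i|\le2(1-q)q^{-|i-n|}p$. Since $q\ge3/4$, it follows that $\sum_i|d_i|2^{-|i-n|}\le10(1-q)p$. Also $\sum_{i\le n}d_i=p-q^J$. Hence \eqref{eq:bump} gives $\mu(z)\le Cp$ and
\begin{equation}\label{eq:comb}
\frac{W_\mu(z)}{|z|^2}\ge\sum_{i\le n}d_iR_i+q^J\Bigl(aR_*-\frac{W_{j+J}(z)}{|z|^2}\Bigr)-C(1-q)R_*p.
\end{equation}

If $n\le j$, the sum in \eqref{eq:comb} is at least $\frac a2R_*(p-q^J)$, and $W_{j+J}(z)/|z|^2\le CR_*2^{-J}\le\frac a2R_*$. If $n>j$, the sum equals
\[
\Delta+\sum_{i>n}|d_i|R_i\ge\Delta+\tfrac a2R_*(p-q^J),
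\]
and $q^JW_{j+J}(z)/|z|^2\le q^JR_{j+J}\le\Delta$. In both cases, the first two terms on the right of \eqref{eq:comb} add up to at least $\frac a2R_*p$.

Fix $q$ so that $C(1-q)\le a/4$. Then $W_\mu(z)\ge\frac a4R_*p|z|^2$. Since $p\ge b^4$ and $\mu(z)\le Cb^{4-N}|z|^2$, we also have $\mu(z)/p\le C\min(1,b^{-N}|z|^2)$. So $\mu$ is a witness. This contradiction proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec} for $m=2$]
Apply Lemma~\ref{lem:two} to $A_0$, with $1/2$ in place of $\sigma$. It gives $R_i\ge2\sigma R_*$ for $J\le i\le7J$, and hence $\bar R_{2J}\ge2\sigma R_*$.

We prove by induction that for each integer $j$ with $2J\le j\le2J+b^{-2}$, the interval $[j-6J,j-2J]$ contains an anchor and
\begin{equation}\label{eq:ind}
\bar R_j\ge2\sigma R_*-128(j-2J)b^3R_*/a\ge\sigma R_*.
\end{equation}
For $j>2J$, the bound follows from Lemma~\ref{lem:mono}(b) and the claim for $j-1$. For $j\le6J$, the anchor $0$ serves. For $j>6J$, the claim for $j-4J$ gives an index $i\in[j-5J,j-3J]$ with $R_i\ge\sigma R_*$. By Lemma~\ref{lem:mono}(a), applied to the anchor for $j-4J$, this $i$ is itself an anchor. The induction is complete.

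Summing \eqref{eq:ind} over $j$ gives $\sum_{i\ge J}R_i\ge\sigma R_*b^{-2}\ge\sigma/b$. On the other hand, the definition of $H$ gives
\[
\sum_{i\ge J}R_i\le C\sum_{i\ge J}\int\min\bigl(|\ell_i\xi|^2,|\ell_i\xi|^{-2}\bigr)F(d\xi)\le C\,\Gamma(\ell_J^2I)\le C.
\]
For $b_0$ small this is a contradiction. So a witness exists.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fin}]
Restrict $X$ to a plane. If the spectral measure of the restriction is carried by a line through the origin, then $\rho(h)=1$ for some $h\ne0$, and $k(X)=1$. Otherwise \eqref{eq:H} holds with some $\beta>0$ when $A$ is a small multiple of $I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hold}]
We use a variant of John's choice of a maximal ellipsoid. Here $\tau=0$. Let $\Psi(u)=1-(1-u)_+^2$ and $G(A)=\int\Psi(\xi^\top A\xi)F(d\xi)$. Then $\Gamma\le G\le2\Gamma$.

Since $\gamma(e)>0$, we have $G(ee^\top)>0$ for every unit vector $e$. Choose $r_0>0$ below the minimum of these values. Then $G(A)\le r_0$ forces $A\preceq I$. For $0<r\le r_0$, put
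\[
v(r)=\max\{\log\det A:G(A)\le r\}\le0.
\]
If $Y$ is standard normal in $\R^m$, then $G(tI)\le C\,\E\gamma(\sqrt t\,Y)=O(t^{\alpha/2})$. Hence $v(r)\ge(2m/\alpha)\log r-O(1)$. As $\log2<1$, some $r\le r_0$ satisfies $v(r)-v(r/2)<2m/\alpha$.

Put $\kappa=\alpha r/(4m)$, and maximize $\log\det A-G(A)/\kappa$ over $\{G\le r\}$. The maximum is at least $v(r/2)-2m/\alpha$. On $\{G=r\}$ the function is at most $v(r)-4m/\alpha$, which is smaller. So the maximizer $A$ is an interior point, and
\[
\kappa A^{-1}=\int\xi\xi^\top\Psi'(\xi^\top A\xi)\,F(d\xi)\preceq2\int_{\xi^\top A\xi\le1}\xi\xi^\top F(d\xi).
\]
Since $0<\Gamma(A)\le r$, this is \eqref{eq:H} with $\beta=\alpha/(8m)$.
\end{proof}

\subsection{The lower bounds}

Say that $\mathrm{MP}(n)$ holds in $\R^m$ if, for every probability measure $\mu$ with at most $n$ support points, the potential $U(x)=\sum_y\mu_y|x-y|^\alpha$ attains its global minimum on the support of $\mu$. The duality in the next proof is familiar from the theory of hidden Minkowski matrices \cite{PC,ML}.

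\begin{lemma}\label{lem:MP}
If $\mathrm{MP}(n)$ holds in $\R^m$, then the field with $\rho(h)=e^{-|h|^\alpha}$ has order at least $n+1$.
\end{lemma}

\begin{proof}
The field has a positive spectral density, so all $\Sigma_S$ are positive definite. Let $1\le|S|\le n$ and $x\notin S$. By $\mathrm{MP}(n)$, every probability $\mu$ on $S$ satisfies $\min_{z\in S}\sum_y\mu_y(|z-y|^\alpha-|x-y|^\alpha)\le0$. The minimax theorem gives a probability $p$ on $S$ with
\begin{equation}\label{eq:dual}
\sum_zp_z|z-y|^\alpha\le|x-y|^\alpha\qquad\text{for all }y\in S.
\end{equation}
By Jensen's inequality, $\sum_zp_z\rho(z-y)\ge\rho(x-y)$. This is strict when $p_y>0$: either $p_y=1$, or $|z-y|$ is not $p$-almost surely constant.

Suppose that $w=\Sigma_S^{-1}\one>0$. Multiplying by $w_y$ and summing over $y$ gives $1>\theta(S,x)$. By \eqref{eq:block} and induction on $|S|$, we get $\Sigma_S^{-1}\one>0$ whenever $|S|\le n+1$. Now apply \eqref{eq:DF}.
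\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
(a) On the line, $U$ is concave between consecutive support points and increases away from their convex hull. So $\mathrm{MP}(n)$ holds for all $n$.

(b) Let $|S|\le1+1/\alpha$ and $x\notin S$. Put $r_z=|z-x|$, and let $p$ be the probability on $S$ proportional to $1/r_z$. Then $|z-y|^\alpha\le r_y^\alpha(1+\alpha r_z/r_y)$ and $p_zr_z=p_yr_y$. Therefore
\[
\sum_{z\ne y}p_z|z-y|^\alpha\le r_y^\alpha\bigl(1-p_y+\alpha(|S|-1)p_y\bigr)\le r_y^\alpha.
\]
This is \eqref{eq:dual}. Integrating it against $\mu$ gives $\min_SU\le U(x)$. So $\mathrm{MP}(\lfloor1/\alpha\rfloor+1)$ holds.

(c) By (b), we may assume that $\alpha\le1/4$ is small. Suppose that $\mathrm{MP}(n)$ fails in $\R^2=\mathbb C$ for a measure $\mu$ with support $S$. We will show that
\begin{equation}\label{eq:goal}
c\log(1/\alpha)\le C(1+\alpha n).
\end{equation}
Together with Lemma~\ref{lem:MP}, this proves the claim.

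\emph{Step 1: normalization.} Translate a global minimizer of $U$ to $0\notin S$. With $a_y=\mu_y|y|^\alpha$, we have
\[
W(x):=\sum_{y\in S}a_y\bigl(|1-x/y|^\alpha-1\bigr)\ge0\qquad(x\in\mathbb C).
\]
This is preserved when we dilate $S$ and multiply all $a_y$ by a positive constant. We may therefore assume that $\alpha\sum_{|y|\le r}a_y\le\sqrt r$ for all $r>0$, with equality at $r=1$. Every nonincreasing $g\ge0$ then satisfies
\begin{equation}\label{eq:dom}
\alpha\sum_ya_y\,g(|y|)\le\int_0^\infty g(r)\,r^{-1/2}\,dr.
\end{equation}

Let $\psi(u)=u$ for $u\ge\frac12$ and $\psi(u)=\frac14+u^2$ for $0\le u\le\frac12$. This function is increasing and $C^1$, and $\psi(u)\ge\max(u,\frac14)$. Define
\[
V(x)=\alpha+\sum_ya_y\bigl(\psi(|1-x/y|^\alpha)-1\bigr)\ge\alpha+W(x)\ge\alpha.
\]
The function $V$ is continuous and its gradient is locally square integrable. Its distributional Laplacian is a function, and
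\begin{equation}\label{eq:lap}
0\le\Delta V(x)\le2\alpha^2\sum_ya_y|y|^{-\alpha}|x-y|^{\alpha-2}.
\end{equation}

\emph{Step 2: $\log V$ has large energy.} For $t\ge0$ we have $(1+t)^\alpha-1\le\alpha(1+t)^{1/4}\log(1+t)$. With $t=|x|/|y|$, \eqref{eq:dom} yields
\[
V(x)\le\alpha+C|x|^{1/2}.
\]
Next, $t^\alpha-1\ge\alpha\log t$. By Jensen's formula, the mean of $V$ over the circle $|x|=2$ is thus at least $\alpha\sum_ya_y\log^+(2/|y|)\ge\log2$. Since $V\le C$ on this circle, $V(2e^{i\vartheta})\ge1/3$ on a set of angles of measure at least $c$.

We also have $V(\alpha^2e^{i\vartheta})\le C\alpha$. So along each of these rays, $\log V$ increases by at least $\frac12\log(1/\alpha)$ between the radii $\alpha^2$ and $2$. The Cauchy--Schwarz inequality gives
\[
\int_{|x|\le2}|\nabla\log V|^2\ge c\,\frac{\log^2(1/\alpha)}{\log(2/\alpha^2)}\ge c\log(1/\alpha).
\]

We now use the logarithmic estimate of Moser \cite{Mos}. Let $\eta$ be a smooth cutoff with values in $[0,1]$, equal to one on $|x|\le2$ and supported in $|x|\le3$. Testing $\Delta V$ against $\eta^2/V$ gives
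\[
\int\eta^2|\nabla\log V|^2=\int\eta^2\frac{\Delta V}V+2\int\eta\,\nabla\eta\cdot\nabla\log V.
\]
Hence $\int\eta^2|\nabla\log V|^2\le2\int_{|x|\le3}\Delta V/V+C$. To obtain \eqref{eq:goal}, it remains to show that
\begin{equation}\label{eq:key}
\int_{|x|\le3}\frac{\Delta V}V\le C(1+\alpha n).
\end{equation}

\emph{Step 3: far terms.} If $|x-y|\ge|y|/2$, then $|x-y|\ge(|x|+|y|)/5$. By \eqref{eq:dom}, the corresponding terms of \eqref{eq:lap} add up to at most
\[
C\alpha^2\sum_ya_y\,\frac{(1+|x|/|y|)^{1/4}}{(|x|+|y|)^2}\le C\alpha|x|^{-3/2}.
\]
Since $V\ge\alpha$, they contribute at most $C$ to \eqref{eq:key}.

\emph{Step 4: near terms.} The remaining terms have $|y|<6$. Each contributes at most $2\alpha\int(a_y/V)\,d\omega_y$, where
\[
\omega_y(dx)=\alpha|y|^{-\alpha}|x-y|^{\alpha-2}\,1_{\{|x-y|<|y|/2\}}\,dx.
\]
This measure has mass at most $2\pi$ and density at most $\alpha|x-y|^{-2}$. It suffices to show that $\int(a_y/V)\,d\omega_y\le C$.

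Subtracting $W(y)\ge0$ from $V(x)$ gives $V(x)\ge a_y/4-G_y(x)$, where
\[
G_y(x)=\sum_{z\ne y}a_z|z|^{-\alpha}\bigl(|y-z|^\alpha-|x-z|^\alpha\bigr)_+.
\]
Thus $a_y/V\le4+4G_y/\alpha$. With $\zeta=(x-y)/(z-y)$, the term of $G_y$ indexed by $z$ is at most
\[
\alpha a_z(1+|y|/|z|)^{1/4}\log^+\frac1{|1-\zeta|}.
\]
The function $|\zeta|^{-2}\log^+(1/|1-\zeta|)$ is integrable over $\mathbb C$ and is $O(1/|\zeta|)$ near zero. Its integral over a disc $|\zeta|\le t$ is therefore at most $C\min(1,t)$. Consequently,
\[
\int\log^+\frac1{|1-\zeta|}\,\omega_y(dx)\le C\alpha\min\Bigl(1,\frac{|y|}{|y-z|}\Bigr)\le\frac{C\alpha|y|}{|y|+|z|}.
\]
One more use of \eqref{eq:dom} gives
\[
\int G_y\,d\omega_y\le C\alpha^2\sum_za_z\Bigl(1+\frac{|y|}{|z|}\Bigr)^{1/4}\frac{|y|}{|y|+|z|}\le C\alpha|y|^{1/2}\le C\alpha.
\]
So $\int(a_y/V)\,d\omega_y\le C$. Summing over the at most $n$ points $y$ proves \eqref{eq:key}.
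\end{proof}

\subsection{The main theorem and its local version}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The powered exponential field belongs to $\mathcal G_m(\alpha)$, so Theorem~\ref{thm:low} gives the lower bounds. For $m\in\{2,3\}$, combine Lemma~\ref{lem:hold}, Theorem~\ref{thm:spec} and Proposition~\ref{prop:trig}. For $m>3$, first restrict the field to a three-dimensional subspace.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loc}]
By Lemma~\ref{lem:MP}, $\mathrm{MP}(n)$ fails for $n=K_m(\alpha)$. So there are a point $x$ and a measure $\mu$ with support $S$, $|S|\le n$, such that
\[
\sum_z\mu_z\bigl(|y-z|^\alpha-|x-z|^\alpha\bigr)>0\qquad\text{for all }y\in S.
\]
For small $\varepsilon$, these finitely many strict inequalities also hold for $\gamma$ at the sites $s_0+\varepsilon M(S\cup\{x\})$. By Theorem~\ref{thm:det}, these at most $n+1$ sites contain a trigger.
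\end{proof}

\section{Proofs of Section \ref{sec:risk}}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
(a) Let $\overline\Phi$ be the standard normal tail function and $\kappa$ the Pareto index. Up to a scale factor, we may take $Z(s)=\overline\Phi(X(s))^{-1/\kappa}$. Write $u=\overline\Phi(t)$, so that $D_u=\{X_S>t\one\}$. The first limit is Proposition~\ref{prop:trig}.

Since $-\log\overline\Phi(t)\sim t^2/2$, the same proposition shows that $\log Z(x)/\log\VaR_u$ converges in conditional probability to $\theta(S,x)^2$. Every fixed conditional quantile has the same limit.

(b) By Proposition~\ref{prop:trig}, there is $t_0$ such that $\P(X(x)>t,X_S>t\one)\ge\frac12\P(X_S>t\one)>0$ for $t\ge t_0$. For $t<t_0$, the left side is at least its value at $t_0$. So for some $\delta>0$,
\[
\P(X(x)>t,\,X_S>t\one)\ge\delta\,\P(X_S>t\one)\qquad\text{for all }t\in[-\infty,\infty].
\]
Given $\zeta$, the event $\{Z(s)>\VaR_u\}$ agrees almost surely with $\{X(s)>t\}$, for a threshold $t=t(\zeta,u)$ that does not depend on $s$. This threshold is below $+\infty$ with positive probability, so $\P(D_u)>0$. Integrating over $\zeta$ gives $\mathrm{CTP}_u\ge\delta$.
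\end{proof}

\end{document}
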